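# The Space Complexity of Regression Tree Learning in Data Streams

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine, up to polylogarithmic factors, the memory needed to learn a regression tree of fixed depth $d$ from a data stream. For $n$ numeric features with $q$ values each, finding a tree whose mean squared error is within $\varepsilon$ of optimal takes $\tilde\Theta(\min\{n/\varepsilon^2,\ n^{(d+1)/2}/\varepsilon,\ (nq)^d\})$ bits. The upper bound uses one pass, and the lower bound holds for any polylogarithmic number of passes. The middle term comes from a summary that sketches the error of a random sample, and it can be polynomially smaller than the cost of either sampling or sketching. The same bounds hold for least absolute deviation if $q^d\ge1/\varepsilon$ or the targets are binary. We also settle the one-pass complexity of greedy trees and of trees with categorical splits. For the latter, no summary substantially improves on both a sample and the full table of counts.**

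## I. Introduction

The nodes of a regression tree are defined by combinations of features, and a streaming learner does not know in advance which combinations will matter. It can keep a sample of the examples, which serves all combinations but converges slowly. It can also keep sketches, which see every example but serve few combinations each. Kutzkov, Niepert and Ahmed [1] proposed learning trees from sketches. They found that neither approach always wins, and they closed by asking for algorithms that choose between the two. We study the question behind that choice: how much memory does the best possible learner need?

**Previous work.** Hoeffding trees [2] assume independent examples from a fixed distribution. The histogram method of [3] grows a tree level by level. Yu et al. [4] combine two sketches to obtain statistics for a conjunction of feature values. The min-wise sketches of [1] handle longer conjunctions. They estimate the loss of a node using space of order $1/(\alpha\varepsilon^2)$ per feature value, where $\alpha$ is a Jaccard similarity that depends on the node. No guarantee is given for the resulting tree.

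For arbitrary arrival order, Pham, Ta and Vu [5] studied the choice of a single split. Ta and Vu [6] proved that one split on one numeric feature takes $\tilde\Theta(1/\varepsilon)$ space in one pass. This is the case $n=d=1$ of our problem. Bressan et al. [7] give a space lower bound for maintaining greedy trees under insertions and deletions, with a different accuracy requirement.

More is known about estimating counts. For binary features, Liberty et al. [8] showed that sampling is a nearly optimal summary of conjunction frequencies in a wide range of parameters. Kveton et al. [9] use sampling to avoid keeping one summary for each set of $d$ features. For one such set, range counts need only $\tilde O(1/\varepsilon)$ space [10], [11], which gives $\tilde O(n^d/\varepsilon)$ in total. The discrepancy bound for unions of set systems [12] yields a representative subset of $\tilde O(n^{d/2}/\varepsilon)$ examples, or $\tilde O(n^{d/2+1}/\varepsilon)$ bits. In a two-party estimation problem, Gopalan et al. [13] improve the cost of sampling from $1/\varepsilon^2$ to $1/\varepsilon$ with a correction term. Our estimator is related in spirit.

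**Our Contribution.** Let

$$M_d=\min\Big\{\frac n{\varepsilon^2},\ \frac{n^{(d+1)/2}}{\varepsilon},\ (nq)^d\Big\}.$$

For mean squared error and fixed depth we prove the following.

- One pass and $\tilde O(M_d)$ bits suffice for numeric features (Theorem 1). The middle term improves on separate sketches by a factor $n^{(d-1)/2}$ and on the discrepancy bound by a factor $\sqrt n$.
- Every $p$-pass learner needs $\Omega(M_d/p)$ bits, even though it only has to output one good tree (Theorem 2). If $1/\varepsilon$ is polynomial in $n$, the bound extends to a tight $\tilde\Theta(2^dM_d)$ for all depths up to $n/2$.
- With categorical splits, as in [1], and $d\geq2$, the one-pass complexity is $\tilde\Theta(\min\{nq/\varepsilon^2,(nq)^d\})$ (Theorem 3).
- Growing an approximately greedy tree in one pass takes $\tilde\Theta(M_d)$ bits (Theorems 1 and 4).

All lower bounds also hold for least absolute deviation. So do the upper bounds, except that the term $(nq)^d$ then requires binary targets.

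**Organization of the paper.** Section II fixes the model and Section III explains the ideas. Section IV presents the algorithm. The lower bounds for numeric features, categorical features and greedy trees follow in Sections V, VI and VII. Section VIII discusses what remains open.

## II. Preliminaries

**Problem definition.** The stream consists of $N$ examples $(x,y)\in[q]^n\times[-1,1]$ in arbitrary order, where $q\ge2$ and targets have logarithmically many bits. A *numeric split* tests whether $x_i\le u$. A *categorical split* tests whether $x_i$ lies in a subset of $[q]$. Splits are numeric except in Section VI.

A tree has depth at most $d\le n$ and predictions in $[-1,1]$. Following [1], we call the condition defining a node its *profile*, and we identify it with the set of vectors that reach the node. The loss of a profile $P$ with prediction $v$ is

$$L(P,v)=\frac1N\sum_{(x,y):\,x\in P}|y-v|^\rho .$$

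Here $\rho=2$ gives the mean squared error (MSE) and $\rho=1$ the least absolute deviation (LAD). The loss of a tree is the sum over its leaves.

A tree is *$\varepsilon$-optimal* if its loss is within $\varepsilon$ of the minimum over trees of depth at most $d$. A *learner* outputs such a tree with probability at least $2/3$ on every stream. It has at least one bit of memory and computes its output from its final state. The lower bounds allow it free access to random bits.

The loss of a split is the total loss of its two children under their best predictions. A complete tree of depth $d$ is *$\varepsilon$-greedy* if every split is within $\varepsilon$ of the best split at its node. For $\varepsilon=0$ this is the CART rule [14].

**Example.** Let $d=2$, $\varepsilon=1/n$ and $q\ge n$. A sufficiently accurate sample takes about $n^3$ bits, and so do sketches for all pairs of features. The optimum is $M_2=n^{2.5}$.

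**Notation.** A tilde hides factors polylogarithmic in $nqN/\varepsilon$. Unless stated otherwise, $d$ is fixed and hidden constants and exponents may depend on it.

Our hard instances have targets $\pm1$. For these, let $\mu(P)$ be the mass of $P$ and let $\nu(P)=\mathbb E[y\mathbf 1_P]$. The best prediction has loss $\mu(P)-G(P)$, where

$$G(P)=|\nu(P)|^\rho/\mu(P)^{\rho-1}\le|\nu(P)|$$

is the *gain* of $P$, taken to be zero if $\mu(P)=0$. The gain $G(T)$ of a tree is the sum over its leaves. For such targets MSE and LAD are twice the Gini impurity and twice the misclassification rate, so the lower bounds cover these criteria too.

We use three standard facts.

*Fact 1:* Suppose $H$ splits are available, so $H\le nq$ for numeric and $H\le n2^q$ for categorical splits. With probability $0.9$, a sample of $O(2^d\log(H/\varepsilon)/\varepsilon^2)$ independent examples from a distribution preserves the losses of all trees and profiles within $\varepsilon$. The hidden constant is absolute.

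This follows from Hoeffding's inequality and a union bound, after rounding predictions to a grid.

Fact 1 lets the players in a reduction hold distributions with fixed rational weights. Each player replaces its distribution by a fixed list of examples that preserves all losses within $\varepsilon$, with length proportional to the weight. A tree that is $\varepsilon$-optimal or $\varepsilon$-greedy for the concatenated lists is then $3\varepsilon$-optimal or $3\varepsilon$-greedy for the mixture.

*Fact 2 (Index [15]):* Alice has $U$ uniform bits and Bob has a uniform index. If Bob recovers the indexed bit with probability $0.55$ from one message of Alice, then the message has $\Omega(U)$ bits.

*Fact 3 (Disjointness [16]):* Fix $t\ge2$. Each of $t$ players holds a subset of $[U]$. The sets are either pairwise disjoint, or they have one element common to all and are otherwise pairwise disjoint. Deciding which case holds with error at most $0.1$ requires $\Omega(U)$ bits on a shared blackboard, even with public randomness.

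## III. Overview

**Motivation.** A stored example costs $n$ words and serves every set of $d$ features. Adding one counter to the sketch of every such set costs about $n^d$ words. If the two summaries are used separately, one pays for the cheaper of them. We arrange to pay roughly the geometric mean of the two prices.

**Main ideas.** The error of a linear sketch scales with the Euclidean norm of the sketched vector. After the stream has ended, we subtract the histogram of a sample of size $s$ from the sketched histogram. The difference has squared norm about $1/s$, so a sketch with $k$ counters estimates it with variance about $1/(sk)$. Minimizing $ns+n^dk$ subject to $sk\approx1/\varepsilon^2$ gives $n^{(d+1)/2}/\varepsilon$.

For the lower bound, a set of examples of mass about $\varepsilon\sqrt r$ can encode $nr$ bits as $d$-way interactions of strength $\varepsilon$, for any $r$ up to about $n^{d-1}$. Thresholds can address $1/(\varepsilon\sqrt r)$ such sets without interference. This gives $n\sqrt r/\varepsilon$ bits in total.

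Encoding bits is not enough against several passes, because a learner might first locate the best tree roughly and then ignore most of them. We therefore build a distribution on which all relevant trees tie exactly, whatever features and thresholds they use. The encoded bits break the tie, and finding a good tree solves set disjointness.

**Applications.**

- The summary estimates the loss of every profile. It therefore supports optimal trees, greedy trees, and trees on feature subsets chosen after the stream has ended.
- It also answers all range-counting queries on at most $d$ of the $n$ features with error $\varepsilon N$.

## IV. Proposed Solution

### A. Data summarization

A CountSketch [17], [18] is a random matrix $\Pi$ with $k$ rows. Each column has a single nonzero entry, which is a random sign in a random row. Rows and signs come from two independent 4-wise independent hash functions. Expanding the square gives the usual bound

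$$\mathbb E\big(\langle\Pi a,\Pi b\rangle-\langle a,b\rangle\big)^2\le2\|a\|^2\|b\|^2/k. \tag{1}$$

*Lemma 1:* Let $\Phi$ map examples to vectors of squared norm at most $C$. Let $f$ be its mean over the stream and $\hat f$ its mean over $s$ independent uniform examples, chosen independently of $\Pi$. For every vector $b$, the estimate

$$Z=\langle b,\hat f\rangle+\langle\Pi b,\ \Pi f-\Pi\hat f\rangle$$

satisfies $\mathbb E(Z-\langle b,f\rangle)^2\le2C\|b\|^2/(sk)$.

*Proof:* The error equals $\langle\Pi b,\Pi(f-\hat f)\rangle-\langle b,f-\hat f\rangle$. Condition on the sample and apply (1). Then use $\mathbb E\|f-\hat f\|^2\le C/s$. □

We apply the lemma to the standard dyadic decomposition [11]. Round the targets to a grid $y_1<y_2<\cdots$ of $O(1/\varepsilon)$ points in $[-1,1]$, moving each by at most $\varepsilon/8$. View feature values and grid indices as elements of $[2^{\lambda-1}]$, with $\lambda=O(\log(q/\varepsilon))$.

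For a set $I$ of $d$ features, a *cell* is a product of $d+1$ dyadic intervals, one for each feature in $I$ and one for the target. Let $\Phi_I(e)$ be the indicator vector of the cells containing the example $e$. It has $\lambda^{d+1}$ ones. A *box* is a product of $d+1$ arbitrary intervals. It is a disjoint union of at most $(2\lambda)^{d+1}$ cells, and its mass is $\langle b,f\rangle$, where $b$ indicates these cells. Figure 1 gives the algorithm.

```
PROCESSSTREAM
Input: stream, depth d, sample size s, sketch size k
1: draw Π with k rows; set sk[I] = 0 for every set I of d features
2: for each example e do
3:     offer e to s independent reservoirs of size one
4:     for each I do sk[I] = sk[I] + Π Φ_I(e)

ESTIMATEMASS
Input: feature set I, cell vector b of a box
1: f' = mean of Φ_I over the s stored examples
2: return <b, f'> + <Πb, sk[I]/N − Πf'>
```
Fig. 1. One sample corrects the sketches of all feature sets.

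### B. Learning a tree from the summary

*Theorem 1:* For either loss, one pass and $\tilde O(\min\{n/\varepsilon^2,n^{(d+1)/2}/\varepsilon\})$ bits suffice to estimate all values $L(P,v)$ within $\varepsilon$, with probability $0.9$. The same space suffices to output an $\varepsilon$-optimal tree and an $\varepsilon$-greedy tree. For MSE, and for LAD with binary targets, $\tilde O(M_d)$ bits suffice.

*Proof:* If $\varepsilon>n^{-(d-1)/2}$, then $n/\varepsilon^2$ is the smaller term and Fact 1 gives the estimates. Otherwise choose

$$s=\tilde O\big(n^{(d-1)/2}/\varepsilon\big),\qquad k=\tilde O\big(n^{-(d-1)/2}/\varepsilon\big)$$

such that $sk\ge16(2\lambda^2)^{d+1}/\eta^2$, where $\eta=\varepsilon/24$.

By Lemma 1 and Chebyshev's inequality, the mass of a given box is estimated within $\eta$ with probability $7/8$. The number of boxes is polynomial in $nq/\varepsilon$. The median of $O(\log(nq/\varepsilon))$ independent copies is therefore accurate for all boxes with probability $0.9$. Each copy takes $O(ns+n^dk)=\tilde O(n^{(d+1)/2}/\varepsilon)$ words.

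Fix $P$ and $v$, and put $\ell_0=0$ and $\ell_j=|y_j-v|^\rho$. For the rounded targets, summation by parts gives

$$L(P,v)=\sum_{j\ge1}(\ell_j-\ell_{j-1})\Pr[x\in P,\ y\ge y_j].$$

Each probability is the mass of a box, and the absolute values of the coefficients sum to at most $12$. The estimation error is thus at most $\varepsilon/2$. The loss is 4-Lipschitz, so rounding adds at most $\varepsilon/2$.

For the term $(nq)^d$, store the count, $\sum y$ and $\sum y^2$ for every assignment of values to $d$ features. These determine $L(P,v)$ for MSE, and also for LAD with binary targets.

To learn a tree, run the above with accuracy $\varepsilon/2^{d+2}$ and restrict predictions to a grid of spacing $\varepsilon/8$. Minimizing the estimated loss over trees gives an $\varepsilon$-optimal tree. Minimizing it one split at a time gives an $\varepsilon$-greedy tree. □

The sketches are updated in time $\tilde O(n^d)$ per example. The best tree is found by recursion over the splits, with $O((nq)^d/\varepsilon)$ loss queries and no asymptotic increase in space.

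## V. Numeric Features

In this section $d$ may grow. We fix $h\le d$, and all hidden constants depend only on $h$. For fixed depth one can take $h=d$ throughout.

The first lemma encodes a set in $h$-way interactions. It is a dual form of Littlewood's mixed-norm inequality [19], in its standard multilinear version.

*Lemma 2:* Let $A\subseteq[m]^h$ contain at most $r$ tuples with any given first coordinate, where $r\geq1$. Put $\Delta=(3^hr)^{-1/2}$. There are random $z^1,\dots,z^h\in\{\pm1\}^m$ and $\xi\in\{\pm1\}$ with the following property. For all $i\in[m]^h$ and $\sigma\in\{\pm1\}^h$, the event $\mathcal E=\{z^j_{i_j}=\sigma_j\text{ for all }j\}$ satisfies

$$\Pr[\mathcal E]=2^{-h},\qquad \mathbb E[\xi\mathbf 1_{\mathcal E}]=2^{-h}\Delta\,\sigma_1\cdots\sigma_h\,\mathbf 1_A(i).$$

*Proof:* We first show that $\Delta\mathbf 1_A$ lies in the convex hull of the sign tensors $z^1\otimes\cdots\otimes z^h$. Let $W$ be any tensor, with slices $W_1,\dots,W_m$ along the first coordinate. For independent uniform $z^2,\dots,z^h$, put $X_l=\langle W_l,z^2\otimes\cdots\otimes z^h\rangle$. Then

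$$\mathbb EX_l^2=\|W_l\|^2,\qquad \mathbb EX_l^4\le3^{h-1}\|W_l\|^4.$$

The second bound follows by induction on $h$, since uniform signs $z_a$ independent of the $Y_a$ satisfy

$$\mathbb E\Big(\sum_a z_aY_a\Big)^4\le3\,\mathbb E\Big(\sum_a Y_a^2\Big)^2\le3\Big(\sum_a(\mathbb EY_a^4)^{1/2}\Big)^2.$$

Hölder's inequality $(\mathbb EX^2)^3\le(\mathbb E|X|)^2\,\mathbb EX^4$ now gives $\mathbb E|X_l|\ge3^{-h/2}\|W_l\|$. Choosing $z^1_l=\operatorname{sign}X_l$ and applying Cauchy–Schwarz to each slice, we get

$$\max_z\langle W,z^1\otimes\cdots\otimes z^h\rangle\ge3^{-h/2}\sum_l\|W_l\|\ge\langle W,\Delta\mathbf 1_A\rangle .$$

Hence no hyperplane separates $\Delta\mathbf 1_A$ from the hull.

Draw sign vectors $\hat z^j$ with $\mathbb E[\hat z^1\otimes\cdots\otimes\hat z^h]=\Delta\mathbf 1_A$, and independent uniform signs $s_j$. Set $z^j=s_j\hat z^j$ and $\xi=\prod_js_j$. Given $\hat z$, the event $\mathcal E$ has probability $2^{-h}$ and forces $\xi=\prod_j\sigma_j\hat z^j_{i_j}$. □

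The second lemma will make all thresholds equally good. Fix an integer $1\le B\le q-1$. A random *position* $\beta\in\{1,\frac32,2,\dots,B+1\}$ is drawn as follows. With probability $1/2$ it is uniform on $\{1,B+1\}$. With probability $1/4$ it is uniform on the $B+1$ integers. Otherwise it is uniform on the $B$ half-integers. For $u\in[B]$ put

$$F(u)=\Pr[\beta\le u]+\tfrac12\Pr[\beta=u+\tfrac12]\in[\tfrac14,\tfrac34].$$

Let $\phi(u)=1/4$ for LAD and $\phi(u)=\frac12\sqrt{F(u)(1-F(u))}$ for MSE. In both cases $1/8\le\phi(u)\le1/4$.

*Lemma 3:* There is a function $g$ with $|g|\le1$ that vanishes on half-integers and satisfies $\mathbb Eg(\beta)=0$ and $\mathbb E[g(\beta)\mathbf 1_{\beta\le u}]=\phi(u)$ for all $u\in[B]$.

*Proof:* Set $\phi(0)=\phi(B+1)=0$, and on integers define $g(u)=(\phi(u)-\phi(u-1))/\Pr[\beta=u]$. The identities follow by telescoping. At the two endpoints $\Pr[\beta=u]\ge1/4$, so $|g(u)|\le1$. For $2\le u\le B$,

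$$F(u)-F(u-1)=\frac1{4(B+1)}+\frac1{4B}\le3\Pr[\beta=u].$$

The function $\frac12\sqrt{F(1-F)}$ is $\frac13$-Lipschitz on $[\frac14,\frac34]$, so again $|g(u)|\le1$. □

**The hard distributions.** We use $d-h$ *address features* with values in $\{1,2\}$, so there are $K=2^{d-h}$ addresses. We also use $h$ *groups* of $m=\lfloor(n-d+h)/h\rfloor$ features, and write $x^j_i$ for feature $i$ of group $j$. Any remaining features are constant.

Fix $\mathcal J\subseteq[m]^{h-1}$ of size $r$. A *key* is a triple $(\alpha,u,i)$, where $\alpha$ is an address, $u\in[B]^h$ and $i\in[m]\times\mathcal J$. There are $KV$ keys, where $V=B^hmr$. Put $\gamma=12^{-h}/2$. For a set $A$ of keys, the distribution $D_A$ generates an example as follows.

1. Draw a uniform address $\alpha$ and independent positions $\beta_1,\dots,\beta_h$.
2. If $\beta_j=u_j+\frac12$ for some $u\in[B]^h$ and all $j$, draw $(z,\xi)$ from Lemma 2 for the set $\{i:(\alpha,u,i)\in A\}$. Otherwise draw it for the empty set.
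3. Set $x^j_i=\beta_j$ if $\beta_j$ is an integer, and $x^j_i=\beta_j-z^j_i/2$ otherwise.
4. Draw $y\in\{\pm1\}$ with conditional mean $\frac12\chi(\alpha)\big(\prod_jg(\beta_j)+\gamma\xi\big)$, where $\chi(\alpha)=\prod_l(-1)^{\alpha_l}$.

Consider the uniform mixture of $D_{A_1},\dots,D_{A_t}$. We assume that every key lies either in at most one of the sets or in all of them. In the latter case the key is *common*.

Call each address feature and each group a *block*, so that there are $d$ blocks. A split is *proper* if it separates the two values of an address feature or has the form $x^j_i\le u$ with $u\in[B]$. All other splits are constant on the data. A node is *regular* if the splits above it are proper and lie in distinct blocks. It is *full* if it is regular and has depth $d$.

A full node $P$ names a triple $(\alpha,u,i)$. It also has signs $\sigma_j$, where $\sigma_j=1$ denotes the branch $x^j_{i_j}\le u_j$. Let $\theta(P)$ be the fraction of the sets $A_1,\dots,A_t$ that contain its triple.

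*Lemma 4:* Put $G_0=2^{-\rho(h+1)}$ and $\kappa=\gamma\Delta(2B)^{-h}$.

(i) If the full leaves of $T$ name $c$ distinct common keys, then $G(T)\le G_0\big(1+3\cdot2^h\kappa\,(1/t+c/K)\big)$.

(ii) If $a$ addresses occur in common keys, then some tree has gain at least $G_0(1+\kappa a/K)$.

*Proof:* A branch of a proper split has probability $\pi=1/2$ for an address feature, and $\pi\in\{F(u),1-F(u)\}$ for a group. Given $\alpha$ and $\beta$, signs $z^j_{i_j}$ from distinct groups are independent and uniform. The mass of a regular node is therefore the product of its branch probabilities.

For a full node we claim that

$$\nu(P)=\frac{\chi(\alpha)\sigma_1\cdots\sigma_h}{2K}\Big(\prod_j\phi(u_j)+\gamma\Delta(8B)^{-h}\theta(P)\Big). \tag{2}$$

The product $\prod_jg(\beta_j)$ is nonzero only if all positions are integers. In that case $x^j_i=\beta_j$, and Lemma 3 gives the first term. For the term with $\xi$, condition on the positions. If some $\beta_j\ne u_j+\frac12$, then the $j$-th split does not depend on $z$, and the contributions of the two signs of $z^j_{i_j}$ cancel by Lemma 2. The remaining case has probability $(4B)^{-h}$, and Lemma 2 gives the second term.

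Give each branch of a proper split the weight $\omega=1/2$ for LAD and $\omega=1-\pi$ for MSE. For a regular node $P$, let $w(P)$ be the product of the weights above it. The two weights of a split sum to one, and $\mu(P)\le3^hw(P)$. For a split in a group, the choice of $\phi$ gives $\phi(u)^\rho/\pi^{\rho-1}=2^{-\rho}\omega$. Substituting in (2), a full node has gain

$$G(P)=G_0\,w(P)\big(1+\kappa_P\theta(P)\big)^\rho, \tag{3}$$

where $\kappa_P=\gamma\Delta(8B)^{-h}/\prod_j\phi(u_j)$ satisfies $\kappa\le\kappa_P\le2^h\kappa\le1$.

For (ii), split on all address features first. Below an address that has a common key $(\alpha,u,i)$, use the splits $x^j_{i_j}\le u_j$ on all branches. Below any other address, use one arbitrary proper split from each group. All leaves are full, and the leaves below each address have total weight $1/K$. Now (3) gives the claim.

For (i), consider the last regular node on each root-to-leaf path. These nodes partition the data, and their weights sum to one.

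Suppose such a node $P$ is not full, and let $P'$ be a leaf of its subtree. Some block has no proper split above $P'$. The contribution of $\chi(\alpha)\prod_jg(\beta_j)$ to $\nu(P')$ factors over the blocks, and the factor of that block is zero. Hence $G(P')\le\gamma\mu(P')/2$. The whole subtree therefore has gain at most $\gamma3^hw(P)/2\le G_0w(P)$.

For a full node, (3) is at most $G_0w(P)(1+3\cdot2^h\kappa\,\theta(P))$. We have $\theta(P)\le1/t$ unless $P$ names a common key. Leaves that name the same key have distinct sign vectors, so their total weight is at most $1/K$. Summing proves (i). □

*Theorem 2:* For every $h\ge1$ there is $c_h>0$ such that the following holds for $d\ge h$, $n\ge2d-h$ and $\varepsilon\le c_h$. For either loss, every $p$-pass learner uses $\Omega(2^dM_h/p)$ bits.

*Proof:* We need $3\varepsilon\le G_0\kappa/16$. For a suitable $c_h$, this follows from $B^h\sqrt r\le R$, where $R=c_h/\varepsilon\ge1$. Take

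$$r=\min\{m^{h-1},\lfloor R^2\rfloor\},\qquad B=\min\{q-1,\lfloor(R/\sqrt r)^{1/h}\rfloor\}.$$

If $r=\lfloor R^2\rfloor$, then $V\ge mR^2/2$. Otherwise $r=m^{h-1}$, and either $V\ge(mq/2)^h$ or $V\ge2^{-h}Rm^{(h+1)/2}$, according to which term defines $B$. Since $m\ge n/(4h)$, we have $V=\Omega(M_h)$ in every case.

Let $t=96\cdot2^h$, and take a disjointness instance for $t$ players on $K(V-1)$ elements. The players add the same $K$ new elements to all sets. They then map all elements to the keys by a public uniformly random bijection, obtaining $A_1,\dots,A_t$. They run a learner with $S$ bits of memory on lists representing $D_{A_1},\dots,D_{A_t}$, posting its state after each list. This costs at most $tpS$ bits, and all players learn the output $T$.

The added elements miss a given address with probability at most $(1-1/K)^K\le1/\mathrm e$. By Markov's inequality, they hit at least $K/8$ addresses with probability at least $1/2$. With probability at least $1/3$, this happens and the learner succeeds. Lemma 4 then gives

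$$\frac\kappa8-\frac\kappa{16}\le3\cdot2^h\kappa\Big(\frac1t+\frac cK\Big),$$

so $T$ names $c\ge K/t$ common keys.

Suppose the original sets intersect. Given $A_1,\dots,A_t$ and $T$, the image of their common element is uniform among the $K+1$ common keys. So $T$ names it with probability at least $1/(6t)$.

The first two players announce which of the at most $2^d$ named keys they hold. They report an intersection if both hold a key that is not the image of an added element. This never happens on disjoint inputs, and $15t$ independent repetitions reduce the error below $0.1$. By Fact 3,

$$15t\,(tpS+2^{d+1})=\Omega(K(V-1)).$$

If $V$ exceeds a constant depending on $h$, then $pS=\Omega(KV)=\Omega(2^dM_h)$. Otherwise $m$, $n$ and $d$ are bounded in terms of $h$, and the claim is trivial. □

*Corollary 1:* For MSE, sufficiently small $\varepsilon$ and any polylogarithmic number of passes, the space complexity of learning is $\tilde\Theta(M_d)$ for fixed $d$. If $\varepsilon\ge n^{-a}$ for a constant $a$, it is $\tilde\Theta(2^dM_d)$ for all $d\le n/2$, with all constants depending only on $a$.

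*Proof:* The first statement combines Theorem 1 with Theorem 2 for $h=d$. It also covers the second statement when $d\le h:=\lceil2a\rceil+1$. For larger $d$ we have $M_d=M_h=n/\varepsilon^2$, and Theorem 2 matches Fact 1. □

## VI. Categorical Features

With categorical splits, the sample of Fact 1 takes $\tilde O(nq/\varepsilon^2)$ bits, and the table in Theorem 1 takes $\tilde O((nq)^d)$ bits. We show that the smaller of the two is optimal. In particular, unless the table is smaller, every one-pass method needs about $1/\varepsilon^2$ bits per feature value.

*Theorem 3:* Fix $d\ge2$ and let $\varepsilon$ be sufficiently small. For either loss, a one-pass learner with categorical splits uses

$$\Omega\Big(\min\Big\{\frac{nq}{\varepsilon^2\log(1/\varepsilon)},\ (nq)^d\Big\}\Big)\text{ bits.}$$

*Proof:* On two-valued features the two kinds of splits coincide, so Theorem 2 covers $q\le3$. For $q\ge4$, let $Q$ be a power of two with $q/4<Q\le q/2$. Put $B=Q/2$, $\gamma=1/(40d2^d)$ and $\Delta=35\varepsilon/\gamma$.

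Form $d$ groups of $m=\lfloor n/d\rfloor$ features and keep the rest constant. Each grouped feature has $Q$ *plain* values, identified with $\mathbb F_2^{\log_2Q}$, which form class $0$. It also has a class $\{(b,1),(b,-1)\}$ for each $b\in[B]$.

A tuple $J$ selects a feature $i_j$ and a nontrivial character $\psi_j$ in each group $j\ge2$. Put $\psi_J(x)=\prod_{j\ge2}\psi_j(x^j_{i_j})$. Under independent uniform plain values, these functions are orthonormal. They are also orthogonal to every function that ignores one of the groups $2,\dots,d$. Fix a set $\mathcal J$ of

$$r=\min\Big\{(m(Q-1))^{d-1},\ \Big\lfloor\frac1{8\Delta^2\ln(1/\varepsilon)}\Big\rfloor\Big\}$$

tuples. We solve Index on $mrB$ uniform signs $\sigma_{i,J,b}$, which proves the theorem.

*Alice's distribution $D_1$.* Draw $b\in[B]$ and $y\in\{\pm1\}$ uniformly, and give all features in groups $2,\dots,d$ independent uniform plain values. Put

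$$f_{i,b}(x)=\Delta\sum_{J\in\mathcal J}\sigma_{i,J,b}\,\psi_J(x).$$

Independently of $y$, draw signs $\zeta_i$ whose conditional means are the values $f_{i,b}(x)$ clipped to $[-1,1]$. Set $x^1_i=(b,y\zeta_i)$.

For fixed $i,b,x$ and random $\sigma$, Hoeffding's inequality gives $\Pr[|f_{i,b}|>1]\le2\varepsilon^4$, and $\mathbb Ef_{i,b}^2\le1$. By Cauchy–Schwarz, the expected clipping error is at most $2\varepsilon^2$. So with probability at least $1-2\varepsilon$, the absolute clipping error for Bob's feature $i$, averaged over $b$ and $x$, is at most $\varepsilon$. We assume this below.

*Bob's distribution $D_0$.* Bob holds an index $(i,J,b^*)$. Write $X_1=x^1_i$ and $X_j=x^j_{i_j}$ for $j\geq2$. A plain value of $X_j$ has the sign given by $\psi_j$, where $\psi_1$ is any nontrivial character. The value $(b,z)$ has sign $z$.

Bob draws a class, which is $0$ with probability $1/2$ and otherwise uniform in $[B]$. He draws $X_1,X_2$ uniformly from that class and $X_3,\dots,X_d$ uniformly from class $0$, all independently. The target is the product of the $d$ signs, and all other features are constant. This distribution does not depend on $b^*$.

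The learner runs on the measure $D_0+\gamma D_1$, with Alice's part first. Its output is $6\varepsilon$-optimal for this unnormalized measure when it succeeds. We write $\mu_0,\nu_0$ and $\mu_1,\nu_1$ for the statistics of $D_0$ and $D_1$.

*Ideal profiles.* An *ideal* profile prescribes signs $s_{1,b},s_{2,b}$ for $X_1,X_2$ in each class $b$, and signs $s_3,\dots,s_d$ for $X_3,\dots,X_d$. We require that $s=s_{1,b}s_{2,b}s_3\cdots s_d$ does not depend on $b$. Its *pattern* is $\tau_b=s_{1,0}s_{1,b}$, and its *correlation* is $c=\frac1B\sum_{b=1}^B\tau_b\sigma_{i,J,b}$. The $2^d$ ideal profiles with a given pattern are the leaves of a tree.

An ideal profile has $\mu_0=s\nu_0=\mu_1=2^{-d}$. Moreover,

$$2^d\nu_1=\mathbb E\Big[s_{1,b}\,\zeta_i\,(1+s_{2,0}\psi_2(X_2))\prod_{j\ge3}(1+s_j\psi_j(X_j))\Big].$$

By orthogonality, $\theta=2^ds\nu_1\in[-1,1]$ is within $2^d\varepsilon$ of $\Delta c$. The gain of the profile is $2^{-d}\Gamma(\theta)$, where

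$$\Gamma(\theta)=(1+\gamma\theta)^\rho/(1+\gamma)^{\rho-1}.$$

On $[-1,1]$ we have $\gamma\le\Gamma'\le2\gamma$.

*Rounding a leaf.* We claim that Bob can map any leaf $P$ to an ideal profile $P^*$ with $G(P^*)\ge G(P)$. Put $\delta=1-2^d|\nu_0(P)|$. If $\delta>1/2$, then $2^dG(P)\le1/2+2^d\gamma<\Gamma(-1)$, and any ideal profile will do.

Otherwise $\nu_0(P)\ne0$, so the path to $P$ tests every $X_j$, and $P=\{X_j\in Y_j\text{ for all }j\}$ for some sets $Y_j$. Conditioning on Bob's class $b$, define

$$a_{j,b}=2\,\mathbb E[\operatorname{sign}(X_j)\mathbf 1_{X_j\in Y_j}\mid b]\in[-1,1].$$

For $j\ge3$ this does not depend on $b$. Let $s=\operatorname{sign}\nu_0(P)$, and let $s_{j,b}=\operatorname{sign}a_{j,b}$ for $j\ne2$, with $\operatorname{sign}0=1$. Choose $s_{2,b}$ so that $\prod_js_{j,b}=s$. These signs define $P^*$.

Put $u_j=s_{j,b}a_{j,b}$, so that $\mathbb E_b\prod_ju_j=1-\delta$. Only $u_2$ can be negative, and therefore $1-u_j\le2(1-\prod_lu_l)$ for every $j$. Given $b$, the $j$-th conditions of $P$ and $P^*$ disagree with probability $(1-u_j)/2$. Under $D_0$ they thus disagree with probability at most $\delta$.

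The marginal of each $X_j$ under $D_1$ is at most twice its marginal under $D_0$. Hence $\mu_1(P\triangle P^*)\le2d\delta$. Using $\mu_0(P)\ge|\nu_0(P)|$ and $2^{d+1}d\gamma=0.05$, we obtain

$$0<2^ds\,\nu(P)\le1+\gamma\theta-0.95\delta\le(1+\gamma\theta)(1-0.9\delta),$$

$$2^d\mu(P)\ge1+\gamma-1.05\delta\ge(1+\gamma)(1-1.05\delta),$$

where $\theta$ belongs to $P^*$. The first line proves the claim for LAD. For MSE we also use $(1-0.9\delta)^2\le1-1.05\delta$, which holds for $0\le\delta\le1/2$.

*Decoding.* Bob rounds the leaves of the output tree and adds arbitrary ideal profiles until he has $2^d$ of them. Let $c_1,\dots,c_{2^d}$ be their correlations. The tree with pattern $\tau_b=\sigma_{i,J,b}$ has correlation $1$. If the learner succeeds, comparison with this tree gives

$$2^{-d}\sum_l\Gamma(\Delta c_l)\ge\Gamma(\Delta)-6\varepsilon-4\gamma2^d\varepsilon\ge\Gamma(\Delta)-7\varepsilon.$$

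The mean of the $c_l$ is therefore at least $1-7\varepsilon/(\gamma\Delta)=0.8$. Bob picks one of the patterns at random and outputs its entry $b^*$. He is correct with probability at least $0.9\,(2/3-2\varepsilon)\ge0.55$, and Fact 2 applies. □

## VII. Greedy Trees

The learner of [1], like most practical ones, is greedy. With $d$ passes, an $\varepsilon$-greedy tree needs only $\tilde O(n/\varepsilon)$ bits, since each pass can build one level. In a single pass it is as expensive as an $\varepsilon$-optimal tree.

*Theorem 4:* Fix $d$, let $n\ge2d$ and let $\varepsilon$ be sufficiently small. For either loss, a one-pass algorithm that outputs an $\varepsilon$-greedy tree with probability $2/3$ uses $\Omega(M_d)$ bits.

*Proof:* Use the construction of Section V with $h=d$. Pair up the features of group $1$, leaving at most one unpaired. This pairs up keys that differ only in their first feature. Alice encodes $\Omega(V)$ bits by putting exactly one key of each pair into $A$. She supplies $\gamma'D_A$, where $\gamma'=2^{-d-4}$.

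Bob's index is a pair of keys with thresholds $u_1,\dots,u_d$. It names two features in group $1$ and one in each other group. His example $e_0$ has target $1$ and weight $1$. Its named features in group $j$ equal $u_j$, and all its other features equal $1$. For $j\in[d]$, his example $e_j$ is obtained from $e_0$ by raising the named features of group $j$ to $u_j+1$. It has target $-1$ and weight $2^{j-d-1}$. The total mass is below $3$, so a successful output is $9\varepsilon$-greedy for the combined measure.

Consider Bob's data alone at a node containing exactly $e_0,\dots,e_j$. Let $W<1$ be the total weight of $e_1,\dots,e_j$. A split cuts off at most one of these examples. If it cuts off weight $w\ge0$, its gain is

$$w+(1-W+w)^\rho/(1+W-w)^{\rho-1}.$$

Both terms increase with $w$, so cutting off $e_j$ is best by a margin of at least $2^{-d}$.

The gain has partial derivatives of absolute value at most $2$ in $\nu$ and at most $1$ in $\mu$. Alice's data therefore change the gain of any split by at most $3\gamma'$. For small $\varepsilon$ we have $6\gamma'+9\varepsilon<2^{-d}$. Along the path of $e_0$, the output must thus use the named splits of groups $d,\dots,2$, followed by one of the two named splits of group $1$.

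These two candidates give the same masses to their children. For both, the child containing $e_0$ has $\nu/\mu\ge1/2$, and the other child has $\nu/\mu\le-1/2$. By (2), the candidate whose key is in $A$ has $|\nu|$ larger by $\gamma'\gamma\Delta(8B)^{-d}/2$ in each child. Its gain is therefore larger by at least $\gamma'\gamma\Delta(8B)^{-d}$.

Choose $r$ and $B$ as in Theorem 2, with $c_d$ small enough that this difference exceeds $9\varepsilon$. The last split then reveals Bob's bit, and Fact 2 gives a bound of $\Omega(V)=\Omega(M_d)$. □

## VIII. Conclusions and Future Directions

In the worst case, the choice between sampling and sketching depends on the type of split. For categorical features, a sample or an exact table is optimal. For finely discretized numeric features, sampling is optimal down to $\varepsilon\approx n^{-(d-1)/2}$. Below that point the optimal summary is a sample together with sketches of its error, and a few more passes do not help.

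Our guarantees are additive and assume bounded targets. For LAD with many distinct targets, we do not match the lower bound when $(nq)^d$ is the smallest term. The exact logarithmic factors and the multi-pass complexity for categorical splits also remain open.

Finally, the lower bounds require the output to be a tree of depth $d$, and this requirement matters. For MSE, Audibert's star aggregation [20] applied to $\tilde O(1/\varepsilon)$ sampled examples returns a weighted average of two trees with loss at most $\varepsilon$ above that of the best single tree. It needs only $\tilde O(n/\varepsilon)$ bits, which Theorem 2 rules out for one tree when $d\geq2$. We do not know whether ensembles give a similar saving for LAD.
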